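\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Almost Global Stability of Geometrized Linear Control Laws on $\SO$ Is coNP-Hard to Decide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear attitude compensator is geometrized by driving it with the chordal attitude error on $\SO$. The known linear matrix inequality (LMI) tests for almost global asymptotic stability (AGAS) of the resulting loop are sufficient conditions. This paper shows that no polynomial-time test is necessary and sufficient unless $\mathrm{P}=\mathrm{NP}$. When the compensator matrices are rational, written in binary, and of unrestricted order, deciding AGAS is coNP-hard. This holds for every fixed rational inertia matrix, and even among compensators that share the linearized control law of a prescribed rational stabilizing design, such as a PD controller. A second result needs no complexity assumption. There are affine families of compensators of order $O(r^2)$, each containing a polytope of AGAS members, for which any LMI that accepts the polytope and rejects all non-AGAS members has size at least $2^{cr^{2/13}}-4r^2$. Here $c>0$ is absolute, and the LMI is jointly affine in the compensator matrices and its auxiliary variables. Both results follow from a construction in which coning motions make the closed loop test the copositivity of a given matrix. The compensators constructed have lightly damped modes, and AGAS fails through a small persistent oscillation.
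\end{abstract}

\section{Introduction}

Continuous feedback cannot stabilize an attitude globally \cite{bhat}, so the usual goal on $\SO$ is almost global asymptotic stability (AGAS). It has been established for geometric PID controllers \cite{goodarzi,maithripala}. Higher-order dynamics have been admitted in the rate loop of hierarchical controllers \cite{invernizzi} and in complementary filters \cite{zlotnik}.

Aslam, Khan, Haydar, Akhtar and Riaz \cite{aslam} treat a general linear compensator of arbitrary order. They \emph{geometrize} it by substituting the chordal error vector for the small-angle error, and they give linear matrix inequalities (LMIs) that imply AGAS. Their model is linear systems theory, where one LMI decides stability exactly and other LMIs describe the stabilizing controllers. Their test is only sufficient, and they name LMI-based design as a goal for future work. Sum-of-squares programs supply further sufficient conditions \cite{geyer}.

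How much of the linear theory can be recovered? There is reason for optimism, because the only nonlinearity in the loop is the three-dimensional attitude kinematics, and it is the same for every compensator. This paper proves two limits.

\begin{enumerate}
\item For rational compensators of unrestricted order, written in binary, deciding AGAS is coNP-hard (Theorem~\ref{thm:main} and Corollary~\ref{cor:hard}). It remains hard when the inertia is fixed and the linearized control law is that of any fixed rational stabilizing design. Thus good margins at the plant input do not make the question easier.
\item LMI design conditions that are jointly affine in the compensator matrices and the auxiliary variables need superpolynomial size, even to certify certain \emph{convex} sets of AGAS compensators (Theorem~\ref{thm:lmi}). This bound is unconditional.
\end{enumerate}

Stability is known to be hard for broad classes of nonlinear systems. It is NP-hard to decide for cubic and for trigonometric vector fields \cite{ahmadiparrilo,amt}, and coNP-hard for quadratic ones \cite{bhattacharjee}. For general polynomial fields it is undecidable \cite{korda,shevchenko}. Blondel and Tsitsiklis \cite{blondel} obtain hardness in discrete time with one scalar nonlinearity, which multiplies a matrix that depends on the instance. All these reductions write the instance into the nonlinear terms. Here those terms are dictated by rigid-body geometry, and only a linear compensator with six inputs and three outputs can be chosen. To our knowledge, no hardness result was known in this setting.

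Our construction uses coning: oscillations about two axes produce a rotation rate about the third \cite{goodman}. We create $n+1$ lightly damped coning modes whose frequency differences are all distinct. Each pair of modes then excites the third axis at its own frequency, so the response of the compensator at that frequency sets the interaction of that pair alone. The mode intensities follow a Lotka--Volterra system whose coefficients encode a given matrix. This description holds only near the desired attitude. The main work is to bring almost every solution into that region without destroying the interactions.

Several ingredients are classical. The global estimate adapts the multiplier method for pendulum-like systems \cite{leonov}. The link between cliques and quadratic forms is due to Motzkin and Straus \cite{ms}, and its link with replicator and Lotka--Volterra dynamics is developed in \cite{bomze,hofbauer}. Graphs are encoded by differences of integers in \cite{codenotti}. Theorem~\ref{thm:lmi} transfers a lower bound of Lee, Raghavendra and Steurer \cite{lrs}.

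Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:problem} states the problems. Section~\ref{sec:main} contains the construction and the proofs. Section~\ref{sec:case} works through a small instance, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $j$ for the imaginary unit. We identify $\R^3$ with $\mathbb{C}\times\R$ and write $v=(v_\perp,v_3)$, calling the two parts \emph{planar} and \emph{axial}. For complex numbers, $a\cdot b=\re(\bar ab)$.

For $R=\exp(\theta\alpha^\times)\in\SO$, with $|\alpha|=1$ and $\theta\in[0,\pi]$, the chordal error function and error vector are
\[
\Psi=\tfrac12\tr[I-R]=1-\cos\theta,\qquad e=\tfrac12(R-R^\top)^\vee=(\sin\theta)\alpha .
\]
Thus $|e|^2=\Psi(2-\Psi)$. Along $\dot R=R\omega^\times$ we have $\dot\Psi=e\cdot\omega$ and $\dot e=\frac12(\tr[R]I-R^\top)\omega$; see \cite{aslam}. The departure from linear kinematics is measured by
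\[
v:=\dot e-\omega .
\]

\begin{lemma}\label{lem:kin}
Along $\dot R=R\omega^\times$,
\begin{equation}\label{eq:kin}
e\cdot v=-\ddt\big(\tfrac12\Psi^2\big),\qquad |v|^2+2\omega\cdot v\le0,\qquad |v|\ge\tfrac12\Psi|\omega| .
\end{equation}
Where $\Psi\le1$,
\begin{equation}\label{eq:exp}
v=\tfrac12e\times\omega+O(|e|^2|\omega|)=\tfrac12e\times\dot e-\tfrac12(e\cdot\dot e)e+O(|e|^3|\omega|).
\end{equation}
\end{lemma}

\begin{proof}
The Rodrigues formula gives $v=\frac12e\times\omega-\frac12\Psi(\omega+(\alpha\cdot\omega)\alpha)$. Inner products with $e$ and with $\omega$ give the first and third relations in \eqref{eq:kin}. The map $\omega\mapsto\dot e$ multiplies $\alpha$ by $\cos\theta$. On the plane orthogonal to $\alpha$ it is a rotation scaled by $\cos(\theta/2)$. Hence $|\omega+v|\le|\omega|$, which is the second relation.

For $\Psi\le1$, the identity $\Psi=|e|^2/(2-\Psi)$ gives
\[
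v=\tfrac12e\times\omega-\tfrac14\big(|e|^2\omega+(e\cdot\omega)e\big)+O(|e|^4|\omega|).
\]
Now substitute $\omega=\dot e-\frac12e\times\dot e+O(|e|^2|\omega|)$ and use $e\times(e\times\dot e)=(e\cdot\dot e)e-|e|^2\dot e$.
\end{proof}

\begin{lemma}[Kalman--Yakubovich--Popov \cite{rantzer}]\label{lem:kyp}
Let $A$ be Hurwitz, let $(A,B)$ be controllable, and let $F(x,v)$ be a real quadratic form. Suppose its Hermitian extension is nonnegative at $((jwI-A)^{-1}Bv,v)$ for all real $w$ and complex $v$. Then there is a symmetric $P$ with $2x^\top P(Ax+Bv)\le F(x,v)$ for all $x,v$.
\end{lemma}

Let $\mathcal{Q}_n$ be the set of symmetric $n\times n$ matrices with unit diagonal and all entries in $[-\frac25,2]$. Put
\[
\val(Q):=\min\{p^\top Qp:\ p\ge0,\ \mathbf{1}^\top p=1\}.
\]
The matrix $Q$ is copositive when $\val(Q)\ge0$. For a graph with adjacency matrix $\Gamma$ and clique number $k_*$, the maximum of $p^\top\Gamma p$ over the same simplex is $1-1/k_*$ \cite{ms}.

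The \emph{psd rank} of a nonnegative matrix is the least $D$ for which its entries can be written as $\tr[U_iV_k]$ with positive semidefinite $D\times D$ matrices $U_i,V_k$.

\begin{lemma}\label{lem:psd}
\begin{enumerate}
\item[(a)] \cite[Theorem 1.1 and Proposition 1.10]{lrs} There is $c>0$ such that, for each $r$, some finite set of rational quadratic polynomials $f$, nonnegative on $\{0,1\}^r$, gives a matrix $(f(x))_{f,x}$ of psd rank at least $2^{cr^{2/13}}$.
\item[(b)] \cite[Theorem 2.12]{fawzi} The psd rank is lower semicontinuous.
\item[(c)] \cite[Theorem 3.3]{fawzi} Let $\mathcal{S}$ be a linear image of an affine section of the cone of positive semidefinite $D\times D$ matrices. Evaluate finitely many affine functions that are nonnegative on $\mathcal{S}$ at finitely many points of $\mathcal{S}$. The resulting matrix has psd rank at most $D$.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

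We use the closed-loop error system of \cite{aslam}, in which the gyroscopic and reference terms have been cancelled exactly:
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot R&=R\omega^\times,\\
J\dot\omega&=u=C_Kx_K+D_\theta e+D_\omega\omega,\\
\dot x_K&=A_Kx_K+B_\theta e+B_\omega\omega .
\end{aligned}
\end{equation}
Here $R$ and $\omega$ are the attitude and rate errors, and $J=J^\top>0$ is the inertia. The six controller matrices form the compensator $\Sigma$, whose order is $\dim x_K$. The desired equilibrium is $(I,0,0)$, and the undesired equilibria are $(\exp(\pi\alpha^\times),0,0)$. We call $\Sigma$ AGAS if the desired equilibrium is stable and attracts all initial states outside a null set.

The linearization at the desired equilibrium replaces the first line of \eqref{eq:cl} by $\dot e=\omega$. We call $\Sigma$ \emph{linearly stabilizing} if this linearization is Hurwitz. The \emph{linearized control law} of $\Sigma$ is the transfer matrix
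\[
C_K(sI-A_K)^{-1}(B_\theta+sB_\omega)+D_\theta+sD_\omega .
\]
It determines the loop gain at the plant input and the linear response to disturbance torques.

Throughout, we fix a rational inertia $J$ and a rational, linearly stabilizing \emph{baseline} compensator $\Sigma_0$. One example is the PD law $u=-J(e+\omega)$.

\begin{problem}\label{prob:analysis}
Given a rational, linearly stabilizing compensator with the same linearized control law as $\Sigma_0$, decide whether it is AGAS.
\end{problem}

\begin{problem}\label{prob:design}
Given an affine family of compensators and a polytope of AGAS members, find a small LMI $\mathcal{L}(\Sigma,Z)\ge0$, jointly affine in $\Sigma$ and auxiliary variables $Z$, that is feasible on the polytope and infeasible for every member that is not AGAS.
\end{problem}

\begin{remark}
The size of an LMI is the dimension of the matrix $\mathcal{L}$, with several LMIs counted as one block-diagonal LMI. Strict LMIs are covered too: a polytope has finitely many vertices, so a small multiple of $I$ can be subtracted. Problem~\ref{prob:design} asks only for a convex set of compensators, so nonconvexity of the AGAS set is no obstacle to it.
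\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Construction of the Compensator}

We first show that the closed-loop map from $v$ to $e$ can be assigned without changing the linearized control law. Let $\cA$ be Hurwitz, and let $H(s)=\cC(sI-\cA)^{-1}\cB$ satisfy $H(s)=I/s+O(s^{-3})$ at infinity. Equivalently, $\cC\cB=I$ and $\cC\cA\cB=0$. Define
\begin{equation}\label{eq:aug}
\dot\zeta=\cA\xi-\cB\omega,\qquad \xi:=\zeta+\cB e,\qquad
u=\Sigma_0[\,e-\cC\xi,\ \omega-\cC\cA\xi\,]+J\cC\cA^2\xi .
\end{equation}
Here $\Sigma_0[\cdot,\cdot]$ is the output of the baseline compensator, with state $x_K^0$, driven by the indicated signals. This is a compensator of the form \eqref{eq:cl} with state $(\zeta,x_K^0)$. Its matrices are affine in $\cC$.

\begin{lemma}\label{lem:aug}
Put $\phi=(\phi_1,\phi_2,\phi_3):=(e-\cC\xi,\ \omega-\cC\cA\xi,\ x_K^0)$, and let $A_0$ be the linearized closed-loop matrix of $\Sigma_0$. Under \eqref{eq:aug},
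\begin{equation}\label{eq:xi}
\dot\xi=\cA\xi+\cB v,\qquad\dot\phi=A_0\phi .
\end{equation}
The compensator \eqref{eq:aug} is linearly stabilizing and has the same linearized control law as $\Sigma_0$.
\end{lemma}

\begin{proof}
The first equation follows from $v=\dot e-\omega$. It gives $\dot\phi_1=\phi_2$ and $J\dot\phi_2=\Sigma_0[\phi_1,\phi_2]$, which is the second equation. The pair $(\xi,\phi)$ is a coordinate system near the desired equilibrium, and $v$ is of second order there. So the linearization is $\diag(\cA,A_0)$. When $\omega=\dot e$, the state $\xi$ is not excited, so the linearized control law is unchanged.
\end{proof}

Now let a rational $Q\in\mathcal{Q}_n$ and a rational $g\in(0,1]$ be given, with total bit length $\ell$. Call a positive number \emph{moderate} if it lies between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$, where the polynomial depends only on $J$ and $\Sigma_0$.

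Extend $Q$ to a matrix $\hat Q$ indexed by $0,\dots,n$, with $\hat Q_{00}=1$ and $\hat Q_{0k}=\hat Q_{k0}=3$ for $k\ge1$. Take a moderate integer $\Omega\ge2^n$, to be fixed after Lemma~\ref{lem:trap}, and put
\[
(\nu_0,\mu_0,\gamma_0)=(5\Omega,\,15,\,2/g),\qquad(\nu_i,\mu_i,\gamma_i)=(\Omega+2^i,\,1,\,1)\quad(1\le i\le n).
\]
The size of $\nu_i+\nu_l$ shows how many of its indices are zero, and binary expansion determines the others. Hence
\begin{equation}\label{eq:sidon}
\nu_i-\nu_k+\nu_l-\nu_m=0\iff(i,l)=(k,m)\ \text{ or }\ (i,l)=(m,k).
\end{equation}
Write $w_{ik}=\nu_i-\nu_k$. Let $\mathcal{W}$ be the set of positive $w_{ik}$, which has $n(n+1)/2$ elements.

Define
\[
H_0(s)=\frac{s+1}{s^2+s+1},\qquad K_0(s)=\Big(\frac s2+\frac1{Y(s)}\Big)^{-1},
\]
\[
Y(s)=\frac1{|\mathcal{W}|}\sum_{w\in\mathcal{W}}\frac{s}{s^2+w^2}+\Big(s+\frac1s+\frac1{s+1}\Big)^{-1}.
\]
The function $Y$ has a zero at $0$ and poles at $\pm j\mathcal{W}$. At all other points of the closed right half-plane, $\re Y>0$. So $K_0$ is stable, with
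\begin{equation}\label{eq:K0}
K_0(0)=0,\qquad K_0(jw)=\frac2{jw}\ \ (|w|\in\mathcal{W}),\qquad\re K_0(jw)>0\ \text{ for all other real } w .
\end{equation}
Also $\re H_0(jw)=|1-w^2+jw|^{-2}$. Since $Y=2/s+O(s^{-3})$, both $H_0$ and $K_0$ equal $1/s+O(s^{-3})$.

The matrix $Q$ enters through $K_1(s)=\varpi(s)/(s+1)^{2|\mathcal{W}|+3}$. Here $\varpi$ is the real polynomial of degree at most $2|\mathcal{W}|$ determined by
\begin{equation}\label{eq:K1}
K_1(0)=2,\qquad K_1(jw_{ik})=(\hat Q_{ik}-1)\frac{8\nu_i\nu_k}{(\nu_i+\nu_k)^2}\quad(i\ne k).
\end{equation}
It is affine in $Q$, and $K_1(jw_{ik})\ge-\frac{14}5$.

With small parameters $\tau,\sigma,\varepsilon>0$, put $\lambda_i=j\nu_i-\frac12\varepsilon\tau\sigma\mu_i\gamma_i$. We use \eqref{eq:aug} with $H=\diag(H_\perp,H_3)$, where
\begin{equation}\label{eq:H}
H_\perp=H_0+\varepsilon\sum_{i=0}^n\frac{\mu_i}{\nu_i}\Big(\frac1{s-\lambda_i}-\frac{s+2+\lambda_i}{(s+1)^2}\Big),\qquad H_3=K_0+\tau K_1 .
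\end{equation}
Complex coefficients act on the planar part as real $2\times2$ matrices. Each bracket equals $(1+\lambda_i)^2/((s-\lambda_i)(s+1)^2)$, so $H=I/s+O(s^{-3})$ as required.

We realize $H$ with state $\xi=(a,x)$, where $a\in\mathbb{C}^{n+1}$:
\begin{equation}\label{eq:state}
\dot a_i=\lambda_ia_i+\varepsilon\frac{\mu_i}{\nu_i}v_\perp,\qquad\dot x=Ax+Bv .
\end{equation}
The pair $(A,B)$ has one controllable companion block for each axis. The planar blocks have characteristic polynomial $(s^2+s+1)(s+1)^2$. For the axial block it is $(s+1)^{2|\mathcal{W}|+3}$ times the denominator of $K_0$. Put $y=\sum_ia_i$ and $y_k=\sum_i\lambda_i^ka_i$. Then
\begin{equation}\label{eq:out}
e=(y,0)+Cx+\phi_1,\qquad\omega=(y_1,0)+CAx+\phi_2,\qquad C=C_0+\tau C_1+\varepsilon C_2 .
\end{equation}
The output matrices $C_0$ and $C_1$ realize $\diag(H_0,K_0)$ and $\diag(0,K_1)$, and $C_2$ realizes the remaining terms of $H_\perp$. There is also a complex output $d$ of $x$ with $\ddot d+\dot d+d=v_\perp$, and $\dot d$ is again an output of $x$. We write $X=(x,\phi)$.

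\paragraph{Constants.}
The letter $M\ge1$ denotes a moderate constant, which may change from line to line. The notation $O(\cdot)$ hides such a constant. No such constant depends on $\tau,\sigma,\varepsilon$ or on an auxiliary parameter $\eta$. We choose
\begin{equation}\label{eq:order}
\eta=1/M_*,\qquad\tau=\eta^4/M_*,\qquad\sigma=\tau^2/M_*,\qquad\varepsilon=\sigma^6/M_*,
\end{equation}
where $M_*$ is a moderate power of two, large enough for the finitely many estimates below.

Nonsingular rational linear systems and rational linear programs of polynomial bit length have solutions of polynomial bit length \cite{schrijver}. This covers the interpolation \eqref{eq:K1}, the Lyapunov equations of $A$ and $A_0$, and the controllability Gramian of $(A,B)$ together with its inverse. In particular, $|e^{At}|\le Me^{-t/M}$ for $t\ge0$.

\subsection{Global Analysis}

Define the mode intensities and their weighted sum by
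\[
\rho_i=\nu_i|a_i|^2,\qquad E=\sum_i\frac{\rho_i}{2\varepsilon\mu_i}.
\]
By \eqref{eq:state},
\begin{equation}\label{eq:rho}
\dot\rho_i=\varepsilon\mu_i\big(2a_i\cdot v_\perp-\tau\sigma\gamma_i\rho_i\big),\qquad\dot E\le y\cdot v_\perp-\tfrac12\tau\sigma|a|^2 .
\end{equation}

We will average as follows. Give $a_i$ the frequency $\nu_i$ and $\bar a_i$ the frequency $-\nu_i$, so that each monomial has an integer frequency. Let $f(a,\bar a)$ be real-valued and homogeneous of degree $k\le4$, with coefficients $O(1)$. Let $\langle f\rangle$ be its part of frequency zero. Form $f^\sharp$ from the remaining monomials by dividing each by $j$ times its frequency. Then \eqref{eq:state} gives
\begin{equation}\label{eq:avg}
f=\langle f\rangle+\ddt f^\sharp+O\big(\varepsilon|a|^{k-1}(|a|+|v|)\big),\qquad f^\sharp=O(|a|^k).
\end{equation}

\begin{lemma}\label{lem:storage}
There are a moderate $L$ and symmetric matrices $0\le P_0\le MI$ and $I/M\le P_1\le MI$ such that, along $\dot x=Ax+Bv$,
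\begin{align}
\ddt x^\top P_0x&\le C_0x\cdot v-|d|^2,\label{eq:P0}\\
\ddt x^\top P_1x&\le(LC_0+C_1+2C_0A)x\cdot v+|v|^2-(|x|^2+|v|^2)/M.\label{eq:P1}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:P0} follows from Lemma~\ref{lem:kyp}, the formula for $\re H_0$, and \eqref{eq:K0}.

Without its last term, the right side of \eqref{eq:P1} has a diagonal frequency function. Its entries are
\[
L\re H_0+2\re(jwH_0)-1\qquad\text{and}\qquad L\re K_0+\re K_1+2\re(jwK_0)-1 .
\]
With $L=0$, both tend to $1$ as $|w|\to\infty$. The coefficient of $L$ is always positive in the first entry. In the second, it vanishes only at $w=0$ and at $|w|\in\mathcal{W}$. By \eqref{eq:K0} and \eqref{eq:K1}, the entry equals $1$ at $w=0$ and is at least $3-\frac{14}5$ at $|w|\in\mathcal{W}$. By compactness, both entries are at least $1/L$ for all $w$ once $L$ is large.

The admissible $L\ge1$ form a half-line, defined by a formula in the two real variables $L$ and $w$. By quantifier elimination in a fixed number of variables \cite{bpr}, its endpoint is a root of a nonzero integer polynomial of polynomial bit length. So $L$ can be taken moderate. Since $|(jwI-A)^{-1}B|\le M$, Lemma~\ref{lem:kyp} gives \eqref{eq:P1}.

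For the lower bounds on $P_0$ and $P_1$, set $v=0$ and integrate over $[0,\infty)$. For the upper bounds, integrate along the minimum-energy motion from $0$ at $t=-\infty$ to a given state $x_0$. Along this motion, $\int(|x|^2+|v|^2)\,dt\le M|x_0|^2$.
\end{proof}

Call a state \emph{small} if $\Psi<1$ and $|a|+|X|\le M_0\eta$. The moderate constant $M_0$ is fixed in the next proof.

\begin{proposition}\label{prop:global}
Every closed-loop solution is bounded. It either converges to an undesired equilibrium or is small for all large $t$. The initial states of the first kind form a null set.
\end{proposition}

\begin{proof}
\emph{Step 1: a dissipation inequality.} Let $A_0^\top\Pi+\Pi A_0=-I$. Put $\beta=y_1\cdot(\dot d+d)-y_2\cdot d$. Since $\dot y_k=y_{k+1}+O(\varepsilon|v|)$,
\[
\dot\beta=y_1\cdot v_\perp+O(|a||d|+\varepsilon|x||v|).
\]
With a large moderate $M'$, define
\[
W_1=\tfrac12\Psi^2+E+(1-\tau L)x^\top P_0x+\tau x^\top P_1x+2\tau\beta+\frac{M'}\tau\phi^\top\Pi\phi .
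\]
By \eqref{eq:kin}, \eqref{eq:rho} and Lemma~\ref{lem:storage},
\begin{align*}
\dot W_1\le{}&\big[(y,0)+(C_0+\tau C_1)x-e\big]\cdot v+\tau\big[|v|^2+2\big((y_1,0)+C_0Ax\big)\cdot v\big]\\
&-\tfrac12|d|^2-\frac\tau M(|x|^2+|v|^2)-\frac{M'}\tau|\phi|^2+M\tau\big(|a||d|+\varepsilon|x||v|\big).
\end{align*}
By \eqref{eq:out}, the first bracket is $-\varepsilon C_2x-\phi_1$. By \eqref{eq:out} and the second relation in \eqref{eq:kin}, the second bracket is at most $M(\tau|x|+|\phi|)|v|$. Young's inequality therefore gives
\begin{equation}\label{eq:W1}
\dot W_1\le-\frac\tau M(|X|^2+|v|^2)+M\tau^2|a|^2 .
\end{equation}

\emph{Step 2: dissipation in $a$.} Apply \eqref{eq:avg} to $f=\im(\bar yy_1)$, for which $\langle f\rangle=\sum_i\rho_i\ge|a|^2$. With $\chi=f^\sharp$, equation \eqref{eq:out} yields
\[
\dot\chi\le-|a|^2+|e||\omega|+M|X|(|a|+|X|)+M\varepsilon|a|(|a|+|v|).
\]
If $\Psi\ge\eta^2$, the third relation in \eqref{eq:kin} gives $|e||\omega|\le M\eta^{-2}(|a|+|X|)|v|$. If $\Psi<\eta^2$, then $|e||\omega|\le M\eta(|a|+|X|)$. Let $\mathcal{U}=\{\Psi<\eta^2,\ |X|<\eta\}$, with indicator function $1_{\mathcal{U}}$. In both cases,
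\[
\dot\chi\le-\tfrac12|a|^2+M\eta^{-4}(|X|^2+|v|^2)+M\eta^21_{\mathcal{U}} .
\]
Set $W=W_1+\kappa\chi$, with $\kappa=\tau\eta^4/M$ for a large $M$. By \eqref{eq:order}, the last term of \eqref{eq:W1} is at most $\frac14\kappa|a|^2$. Hence
\begin{gather}
\dot W\le-\tfrac14\kappa(|a|^2+|X|^2)+M\kappa\eta^21_{\mathcal{U}},\label{eq:Wdot}\\
\frac{|a|^2}{M\varepsilon}+\frac{\tau|X|^2}M\le W-\tfrac12\Psi^2\le\frac M\varepsilon(|a|^2+|X|^2).\label{eq:Wbd}
\end{gather}
So $W$ decreases at a uniform rate above a level of the form $2+M\eta^2/\varepsilon$. All solutions are therefore bounded. Moreover, each satisfies $|a|\le M_1\eta$ after some time $t_0$, where $M_1\ge1$ is moderate.

\emph{Step 3: the two alternatives.} Where $\Psi\le1$, relations \eqref{eq:exp} and \eqref{eq:out} give
\begin{equation}\label{eq:vquad}
|v|\le M(|a|^2+|X|^2).
\end{equation}
Let $\|X\|$ be a quadratic Lyapunov norm for $\diag(A,A_0)$. While $\Psi\le1$ and $\|X\|\le1/M$,
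\begin{equation}\label{eq:Xdot}
\ddt\|X\|\le-\|X\|/M+M|a|^2 .
\end{equation}
Also, $\Psi$ cannot reach $1$ while $|e|<1$. So we can fix $M_0$ with the following property:
\begin{equation}\label{eq:stay}
\text{a solution that starts in $\mathcal{U}$ stays small for as long as $|a|\le M_1\eta$.}
\end{equation}
Thus a solution that meets $\mathcal{U}$ after $t_0$ is small from then on.

Suppose instead that it avoids $\mathcal{U}$ after $t_0$. Then \eqref{eq:Wdot} and Barbalat's lemma give $(a,X)\to0$. Hence $e\to0$, and since $\mathcal{U}$ is avoided, $\Psi\to2$. So $W$ decreases to $2$. Because $W-2\le W-\frac12\Psi^2$, relations \eqref{eq:Wdot} and \eqref{eq:Wbd} show that $W-2$ decays exponentially. The same is then true of $\int_t^\infty|\omega|^2$. It follows that $\omega$ is integrable, so the solution converges to a single undesired equilibrium.

\emph{Step 4: the null set.} Regard the last two lines of \eqref{eq:cl} as a linear system with input $e$, output $-\omega$ and state matrix $A_G$. By \eqref{eq:xi}, its transfer matrix is $G(s)=H(s)^{-1}-sI$. The matrix $H(0)=\diag(1+O(\varepsilon),2\tau)$ has positive definite symmetric part, and hence so does $G(0)$.

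The matrix $A_G$ has no positive eigenvalue, since $|e|\le1$ and all solutions are bounded. A null vector of $A_G$ gives a constant solution of \eqref{eq:xi} with $e=0$ and $v=-\omega$. Then $\phi=0$ and $H(0)\omega=0$, so the vector is zero. Thus $A_G$ has no eigenvalue in $[0,\infty)$.

Write $R=\exp(\pi\alpha^\times)\exp(\vartheta^\times)$. To first order, $\dot\vartheta=\omega$ and $e=-(\alpha\cdot\vartheta)\alpha$. The continuous function $s-\alpha^\top G(s)\alpha$ is negative at $0$ and positive for large $s$, so it has a root $s>0$. Then $\vartheta(t)=\exp(st)\,G(s)\alpha/s$ belongs to a growing solution of the linearization.

By the center-stable manifold theorem \cite[Theorem III.7]{shub}, each undesired equilibrium has a neighborhood such that the forward orbits staying in it lie on a $C^1$ manifold of positive codimension. Finitely many of these neighborhoods cover the undesired equilibria. Every initial state of the first kind is carried into one of these manifolds by the flow at some integer time. Such states form a null set.
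\end{proof}

\subsection{Dynamics of the Coning Modes}

Define the $(n+1)\times(n+1)$ matrix $\Lambda$ by
\begin{equation}\label{eq:Lambda}
\Lambda_{mk}=1+(\hat Q_{mk}-1)\frac{4\nu_k-2\nu_m}{\nu_m+\nu_k}.
\end{equation}

\begin{proposition}\label{prop:local}
There is a time $T=M\log(1/\varepsilon)$ with the following property. If a solution is small on $[t_0,t_1)$, then on $[t_0+T,t_1)$ it satisfies $\phi=O(\varepsilon)$, $X=O(|a|^2+\varepsilon)$, and
\begin{align}
2a_m\cdot v_\perp&=-\tau\rho_m(\Lambda\rho)_m+\dot b_m+O(|a|^5+\varepsilon),\label{eq:mode}\\
C_1x\cdot v&=\tfrac12\rho^\top\hat Q\rho+\dot b+O(|a|^5+\varepsilon).\label{eq:power}
\end{align}
Here $b_m$ and $b$ are polynomials in $(a,\bar a)$ of size $O(|a|^4)$.
\end{proposition}

\begin{proof}
The bound on $\phi$ follows from \eqref{eq:xi}. The norm $|a|$ changes at rate $O(\varepsilon)$, so integrating \eqref{eq:Xdot} gives the bound on $X$.

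In the rest of the proof, $\simeq$ denotes equality up to $O(|a|^3+\varepsilon)$. By \eqref{eq:out} and the first expansion in \eqref{eq:exp},
\[
v_\perp\simeq0,\qquad v_3\simeq\tfrac12\im(\bar yy_1)\simeq\sum_{i,k}n_{ik},\qquad n_{ik}:=\tfrac14(\nu_i+\nu_k)a_i\bar a_k .
\]
Let $B_3$ be the third column of $B$, and put $\hat x=\sum_{i,k}(jw_{ik}I-A)^{-1}B_3n_{ik}$. This vector is real and lies in the axial block. Since $\dot n_{ik}=jw_{ik}n_{ik}+O(\varepsilon)$, we have $\ddt(x-\hat x)\simeq A(x-\hat x)$. After a further time $M\log(1/\varepsilon)$, therefore, $x\simeq\hat x$. Writing $e=(z,h)$, we obtain
\[
z\simeq\sum_la_l,\qquad\dot z\simeq\sum_lj\nu_la_l,\qquad h\simeq\sum_{i,k}H_3(jw_{ik})n_{ik},\qquad\dot h\simeq\sum_{i,k}jw_{ik}H_3(jw_{ik})n_{ik}.
\]

The planar part of $e\times\dot e$ is $j(h\dot z-\dot hz)$. The second expansion in \eqref{eq:exp} now gives
\[
v_\perp=\sum_{i,k,l}\Big[\tfrac12(w_{ik}-\nu_l)H_3(jw_{ik})n_{ik}-\tfrac j4w_{ik}a_i\bar a_k\Big]a_l+O(|a|^4+\varepsilon).
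\]
Multiply by $2\bar a_m$, take the real part, and apply \eqref{eq:avg}. By \eqref{eq:sidon}, there are two kinds of terms of frequency zero.
\begin{itemize}
\item The terms with $i=k$ and $l=m$ contribute $-\tau\rho_m\sum_k\rho_k$, because $H_3(0)=2\tau$.
\item In the term with $i=m$ and $l=k\ne m$, the second part of the bracket gives a purely imaginary number. By \eqref{eq:K0} and \eqref{eq:K1}, the first part contributes
\[
\frac{(\nu_m-2\nu_k)(\nu_m+\nu_k)}{4\nu_m\nu_k}\,\tau K_1(jw_{mk})\,\rho_m\rho_k=-\tau(\Lambda_{mk}-1)\rho_m\rho_k .
\]
\end{itemize}
This proves \eqref{eq:mode}.

Finally, $C_1x\cdot v=\big(\sum K_1(jw_{ik})n_{ik}\big)\big(\sum n_{ik}\big)+O(|a|^5+\varepsilon)$. By \eqref{eq:sidon} and \eqref{eq:K1}, the part of frequency zero is
\[
2\Big(\tfrac12\sum_i\rho_i\Big)^2+\sum_{i\ne k}K_1(jw_{ik})|n_{ik}|^2=\tfrac12\rho^\top\hat Q\rho .
\]
Applying \eqref{eq:avg} proves \eqref{eq:power}.
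\end{proof}

In the variable $q=\rho/\sigma$ and the slow time $\varepsilon\tau\sigma t$, the leading terms of \eqref{eq:rho} and \eqref{eq:mode} form the Lotka--Volterra field
\[
F^\Omega_m(q)=\mu_mq_m\big(-\gamma_m-(\Lambda q)_m\big).
\]
Put $S=\sum_{k\ge1}q_k$. Up to an absolute constant times $2^n/\Omega$, the coefficients of $F^\Omega$ equal those of
\begin{equation}\label{eq:LV}
F_i(q)=q_i\Big(-1-\sum_{k\ge1}Q_{ik}q_k-7q_0\Big)\quad(i\ge1),\qquad F_0(q)=15q_0\big(-2/g+S-q_0\big).
\end{equation}
If $Q$ is not copositive, modes $1,\dots,n$ can feed one another. Mode $0$ acts as a predator and limits their growth.

\begin{lemma}\label{lem:trap}
Suppose $\val(Q)\le-g$. There are a moderate $\delta$, independent of $\Omega$, a compact set $\mathcal{K}\subset\{q\ge0:\ S\ge1,\ |q|\le1/\delta\}$, and a point $q^*\in\mathcal{K}$ with these properties:
\begin{enumerate}
\item[(a)] $\mathcal{K}$ contains every $q\ge0$ with $|q-q^*|\le\delta$.
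\item[(b)] A $C^1$ curve in the nonnegative orthant cannot leave $\mathcal{K}$ if $|q'-F(q)|\le\delta$ whenever $q\in\mathcal{K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
No constant in this proof involves $\Omega$. Put $p=(q_1,\dots,q_n)/S$ and $f=p^\top Qp$. Along $F$,
\[
f'=-2S\sum_ip_i\big((Qp)_i-f\big)^2,\qquad S'=S(-1-fS-7q_0),\qquad q_0'=15q_0(-2/g+S-q_0).
\]

For an index set $\mathcal{I}$, consider the linear conditions that $p$ lies in the simplex, that $p_i=0$ for $i\notin\mathcal{I}$, and that $(Qp)_i=\lambda$ for $i\in\mathcal{I}$. Two solutions $(p,\lambda)$ and $(\tilde p,\tilde\lambda)$ satisfy $\lambda=\tilde p^\top Qp=\tilde\lambda$. So each $\mathcal{I}$ admits at most one \emph{critical value} $\lambda$, and it is rational with polynomial bit length. The number $\val(Q)$ is a critical value. Write it as $-g_*$, where $g\le g_*\le\frac25$.

With $f$ frozen at $-g_*$, the equations for $(S,q_0)$ have the equilibrium
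\[
q_0^*=\frac{2g_*/g-1}{7-g_*}>\frac17,\qquad S^*=q_0^*+\frac2g .
\]
The Jacobian there has trace $1-8q_0^*<0$ and determinant $15(7-g_*)S^*q_0^*>0$. Its Lyapunov equation gives a positive definite quadratic form $\Phi$ in $\Delta=(S-S^*,q_0-q_0^*)$. Near $\Delta=0$, along a curve with $|q'-F(q)|\le\delta$,
\[
\Phi'\le-|\Delta|^2+M|\Delta|\big(|\Delta|^2+(f+g_*)+\delta\big).
\]
Choose a small moderate $r_0$. Then choose a much smaller moderate power of two $r_1$, such that $\lambda_1=-g_*+r_1$ is not a critical value. Set
\[
\mathcal{K}=\{q\ge0:\ \Phi\le r_0^2,\ f\le\lambda_1\}.
\]
For small $\delta$, we have $\Phi'<0$ at the points of $\mathcal{K}$ where $\Phi=r_0^2$.

It remains to treat the points where $f=\lambda_1$. For each $\mathcal{I}$, minimize $t\ge0$ over $p$ in the simplex, subject to $p_i\le t$ for $i\notin\mathcal{I}$ and $|(Qp)_i-\lambda_1|\le t$ for $i\in\mathcal{I}$. This linear program has a positive value, because $\lambda_1$ is not critical. So its value is at least a moderate $t_*$ that does not depend on $\mathcal{I}$. Given $p$, take $\mathcal{I}=\{i:p_i\ge t_*\}$. Some $i\in\mathcal{I}$ must then have $|(Qp)_i-\lambda_1|\ge t_*$. Hence $f'\le-2t_*^3+M\delta$ where $f=\lambda_1$, and this is negative for a small moderate $\delta$. This proves (b).

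For (a), let $q^*$ have $\Delta=0$ and $p$ equal to a minimizer of $f$, and decrease $\delta$ if necessary.
\end{proof}

The lemma remains true when $\delta$ is decreased. So $\delta$ can be chosen from $\ell$ alone, without knowing $\val(Q)$. We now fix a moderate $\Omega$ so large that $|F^\Omega-F|\le\delta/2$ on $\{|q|\le1/\delta\}$.

\subsection{Hardness of Stability Analysis}

\begin{theorem}\label{thm:main}
Fix a rational inertia $J$ and a rational, linearly stabilizing compensator $\Sigma_0$. Given rational $Q\in\mathcal{Q}_n$ and $g\in(0,1]$, one can compute in polynomial time a rational compensator $\Sigma$ of order $O(n^2)$ for which \eqref{eq:cl} has the following properties.
\begin{enumerate}
\item $\Sigma$ is linearly stabilizing and has the same linearized control law as $\Sigma_0$. All solutions are bounded.
\item If $\val(Q)\ge g$, every solution converges to an equilibrium, and $\Sigma$ is AGAS.
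\item If $\val(Q)\le-g$, there is a nonempty open set of initial states from which $e(t)$ does not tend to zero. In particular, $\Sigma$ is not AGAS.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the compensator given by \eqref{eq:aug} and \eqref{eq:H}. The numbers $\Omega$ and $M_*$ may be taken as $2$ raised to fixed polynomials in $\ell$. The rest of the construction is rational linear algebra in dimension $O(n^2)$. Lemma~\ref{lem:aug} and Proposition~\ref{prop:global} give (1).

\emph{Proof of (2).} By Proposition~\ref{prop:global}, it suffices to show that a solution that is eventually small converges to the desired equilibrium. Let $V=\frac12\Psi^2+E+x^\top P_0x$. By \eqref{eq:kin}, \eqref{eq:out}, \eqref{eq:rho} and \eqref{eq:P0}, for large $t$,
\[
\dot V\le-\tfrac12\tau\sigma|a|^2-\tau C_1x\cdot v+M\varepsilon .
\]
The hypothesis gives $\rho^\top\hat Q\rho\ge g(\sum_i\rho_i)^2\ge g|a|^4$. Since $|a|\le M_0\eta$, equation \eqref{eq:power} yields
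\[
\ddt(V+\tau b)\le-\tfrac12\tau\sigma|a|^2-\tau|a|^4\big(\tfrac12g-M|a|\big)+M\varepsilon\le-\tfrac12\tau\sigma|a|^2+M\varepsilon .
\]
Now $V+\tau b=E+O(1)$, and $\varepsilon E$ is within a moderate factor of $|a|^2$. Hence $\limsup|a|^2\le M\varepsilon/(\tau\sigma)$. By Proposition~\ref{prop:local} and \eqref{eq:order}, eventually $|a|+|X|\le M\tau\sigma/\sqrt{M_*}$.

Let $\hat\Pi$ solve the Lyapunov equation of $\diag(A,A_0)$ with right side $-I$. By \eqref{eq:rho} and \eqref{eq:vquad}, for large $t$,
\[
\ddt\big(E+X^\top\hat\Pi X\big)\le-\tfrac12\tau\sigma|a|^2-|X|^2+M(|a|+|X|)^3\le-\tfrac14\tau\sigma(|a|^2+|X|^2).
\]
So $(a,X)\to0$. Since $\Psi<1$, the solution converges to $(I,0,0)$.

\emph{Proof of (3).} Consider the initial states with
\[
\Psi<1,\qquad|X|<\sigma,\qquad|\rho/\sigma-q^*|<\delta/2 .
\]
They form a nonempty open subset of $\mathcal{U}$, because $(a,X)$ are coordinates near the desired equilibrium. Let $[0,t_1)$ be the maximal interval on which $|a|<\eta$. By \eqref{eq:stay}, the solution is small on this interval.

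Let $M_2$ be a moderate bound for all $|b_m|$ at small states, and put
\[
q_m=\frac{\rho_m+\varepsilon\mu_m(M_2-b_m)}\sigma\ge0 .
\]
Then $q=\rho/\sigma+O(\varepsilon/\sigma)$. During $[0,T]$, the vector $\rho/\sigma$ changes by $O(\varepsilon T/\sigma)$. So $t_1>T$, and $q(T)\in\mathcal{K}$ by Lemma~\ref{lem:trap}(a).

Whenever $q\in\mathcal{K}$, we have $|a|^2\le M\sigma$. At such times in $[T,t_1)$, equations \eqref{eq:rho} and \eqref{eq:mode} give
\[
\frac{\dot q}{\varepsilon\tau\sigma}=F^\Omega(q)+O\Big(\frac{\sqrt\sigma}\tau+\frac\varepsilon{\tau\sigma^2}\Big).
\]
By \eqref{eq:order} and the choice of $\Omega$, the right side is within $\delta$ of $F(q)$. Lemma~\ref{lem:trap}(b) keeps $q$ in $\mathcal{K}$. Since $M\sigma<\eta^2$, it follows that $t_1=\infty$.

Thus $\sigma/M\le|a|^2\le M\sigma$ for all $t\ge T$. By \eqref{eq:avg}, the long-time averages of $|y|^2$ are at least $\sigma/M$. As $e=(y,0)+O(\sigma)$, the error $e$ does not tend to zero.
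\end{proof}

\begin{corollary}\label{cor:hard}
For every fixed rational $J$ and rational, linearly stabilizing $\Sigma_0$, Problem~\ref{prob:analysis} with binary input is coNP-hard under polynomial-time many-one reductions.
\end{corollary}

\begin{proof}
Given a graph with adjacency matrix $\Gamma$ and an integer $k\ge4$, put
\[
Q=\mathbf{1}\mathbf{1}^\top-\frac{2k-1}{2k-3}\Gamma\in\mathcal{Q}_n,\qquad g=\frac1{k(2k-3)} .
\]
If the clique number is $k_*$, then $\val(Q)=1-\frac{2k-1}{2k-3}(1-1/k_*)$. This is at most $-g$ when $k_*\ge k$. It is at least $1/((k-1)(2k-3))>g$ when $k_*<k$. So the compensator of Theorem~\ref{thm:main} is AGAS exactly when the graph has no clique of size $k$.
\end{proof}

\begin{remark}
Unless $\mathrm{NP}=\mathrm{coNP}$, no system of certificates of polynomial length, checkable in polynomial time, covers all AGAS compensators. This includes rational solutions of polynomial length to LMIs, bilinear matrix inequalities and sum-of-squares programs that are built from $\Sigma$ in polynomial time.
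\end{remark}

\begin{remark}
Minimal realizations are assumed in \cite{aslam}. With the PD baseline, our compensator is stable and controllable. Factoring out its unobservable modes changes neither the motions $(R,\omega)$ nor the conclusions of Theorem~\ref{thm:main}. So the problem is also hard for stable minimal compensators.
\end{remark}

\begin{remark}
The parameters in \eqref{eq:order} are exponentially small, so we do not claim hardness in the strong sense. The oscillation in part (3) has amplitude $O(\sqrt\sigma)$. The margins at the plant input are those of $\Sigma_0$, but the linear response to rate-sensor errors has sharp resonances.
\end{remark}

\subsection{Size of LMI Design Conditions}

\begin{theorem}\label{thm:lmi}
Fix $J$ and $\Sigma_0$ as in Theorem~\ref{thm:main}, and let $c$ be the constant of Lemma~\ref{lem:psd}. For every $r\ge4$, there are an affine family $\Sigma(Q)$, $Q\in\mathcal{Q}_{2r}$, and a polytope $\mathcal{Y}\subset\mathcal{Q}_{2r}$ with the following properties.
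\begin{enumerate}
\item Each $\Sigma(Q)$ has order $O(r^2)$, is linearly stabilizing, and has the same linearized control law as $\Sigma_0$.
\item $\Sigma(Q)$ is AGAS for every $Q\in\mathcal{Y}$.
\item Every jointly affine LMI that solves Problem~\ref{prob:design} for this family and polytope has size at least $2^{cr^{2/13}}-4r^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=2r$. In this proof, $x$ ranges over $\{0,1\}^r$, and $p_x=(x,\mathbf{1}-x)/r$ is a point of the simplex. Define $Q^\circ$ by
\[
p^\top Q^\circ p=\frac r{r-1}\sum_{i=1}^r\Big[\Big(p_i+p_{r+i}-\frac{\mathbf{1}^\top p}r\Big)^2+p_ip_{r+i}\Big].
\]
This matrix has unit diagonal. Its other entries are $-1/(r-1)$ or $1+r/(2r-2)$, so they lie strictly between $-\frac25$ and $2$. On the simplex, the form is nonnegative and vanishes exactly at the points $p_x$.

\emph{The polytope.} Take the polynomials $f$ of Lemma~\ref{lem:psd}(a). By Lemma~\ref{lem:psd}(b), there is a rational $\delta_0>0$ such that every nonnegative matrix entrywise within $4\delta_0$ of $(f(x))$ has psd rank at least $2^{cr^{2/13}}$.

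For each $f$ there is a rational symmetric matrix $\Delta_f$ with zero diagonal and $p_x^\top\Delta_fp_x=f(x)+\delta_0$. To obtain it, replace $x_i^2$ by $x_i$, and multiply the terms of lower degree by factors $x_k+(1-x_k)$ with unused indices $k$.

Put $Q_f=Q^\circ+t\Delta_f$. The form of $\Delta_f$ is positive near the zeros of the form of $Q^\circ$. So for a small rational $t>0$, every $Q_f$ lies in $\mathcal{Q}_n$ and has $\val(Q_f)>0$. Choose a rational $g>0$ no larger than $1/n$, $t\delta_0$, or any $\val(Q_f)$.

Let $\mathcal{D}\subset\mathcal{Q}_n$ be the cube of matrices with entries in $[0,1]$. On this cube, $\val\ge1/n$. Let $\mathcal{Y}$ be the convex hull of $\mathcal{D}$ and the matrices $Q_f$. Since $\val$ is concave, $\val\ge g$ on $\mathcal{Y}$. Let $\mathcal{N}$ be the finite set of matrices in $\mathcal{Q}_n$ that have off-diagonal entries in $g\mathbb{Z}$ and $\val\le-g$.

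\emph{The family.} Choose $\Omega$, then $L$, then $M_*$, large enough for all of $\mathcal{N}$ and all vertices of $\mathcal{Y}$. With these common parameters, $(\cA,\cB)$ does not depend on $Q$, and $\cC$ is affine in $Q$. This defines $\Sigma(Q)$, and Lemma~\ref{lem:aug} gives (1).

The proof of Theorem~\ref{thm:main}(2) uses $Q$ only through a bound on $C_1$, the frequency inequality in Lemma~\ref{lem:storage}, and the condition $\val(Q)\ge g$. All three pass to convex combinations, which proves (2). By Theorem~\ref{thm:main}(3), no member indexed by $\mathcal{N}$ is AGAS.

\emph{The lower bound.} Let an LMI of size $D$ solve Problem~\ref{prob:design}, and let $\mathcal{S}$ be the set of $Q\in\mathcal{Q}_n$ for which it is feasible. Then $\mathcal{S}$ is convex, contains $\mathcal{Y}$, and misses $\mathcal{N}$. Append the $n(n-1)$ scalar inequalities that define $\mathcal{Q}_n$. This exhibits $\mathcal{S}$ as a set of the kind in Lemma~\ref{lem:psd}(c), with size at most $D+4r^2$.

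We claim that $p_x^\top Qp_x\ge-3g$ for all $Q\in\mathcal{S}$ and all $x$. Suppose this fails for some $Q$ and $x$. The cube $(1-g)Q+g\mathcal{D}$ lies in $\mathcal{S}$ and has side $g$. So it contains a matrix $Q'$ with off-diagonal entries in $g\mathbb{Z}$. Then
\[
p_x^\top Q'p_x\le-3g(1-g)+g\le-g,
\]
so $Q'\in\mathcal{N}$, a contradiction.

By Lemma~\ref{lem:psd}(c), the matrix with entries
\[
\big(p_x^\top Q_fp_x+3g\big)/t=f(x)+\delta_0+3g/t
\]
has psd rank at most $D+4r^2$. It is within $4\delta_0$ of $(f(x))$, which proves (3).
\end{proof}

\begin{remark}
The closed-loop map $H$ is also affine in $Q$, and its poles are fixed. So the bound applies equally to LMIs written in the coefficients of $H$, as in Youla-type design. It does not cover nonlinear changes of the design variables. Nor does it cover tests such as those of \cite{aslam}, which are bilinear in the compensator and the Lyapunov coefficients. Corollary~\ref{cor:hard} is the relevant result for those tests.
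\end{remark}

\section{Case Study}\label{sec:case}

We illustrate the reduction analytically with the PD baseline and $n=k=4$. Then $g=\frac1{20}$, and each edge of the graph gives an entry $-\frac25$ of $Q$.

For the complete graph, $\val(Q)=-\frac1{20}$. The field \eqref{eq:LV} has the attracting equilibrium
\[
q_0=\tfrac{20}{139},\qquad q_1=\dots=q_4=10+\tfrac5{139}.
\]
By Theorem~\ref{thm:main}, the body keeps oscillating from an open set of initial states. Every $3\times3$ principal submatrix of $Q$ is positive definite, with eigenvalues $\frac15,\frac75,\frac75$. So all four of the modes $1,\dots,4$ are needed to sustain the motion in \eqref{eq:LV}.

Now remove one edge. The clique number falls to three, so $\val(Q)=\frac1{15}$ and the compensator is AGAS. With common parameters, the two designs differ in just one of the interpolation values \eqref{eq:K1} and its conjugate. Both have exactly the linearized control law of the PD controller.

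\section{Conclusion}\label{sec:concl}

The kinematics of $\SO$ let a linear compensator set the pairwise interactions of arbitrarily many coning modes. For the chordal error and compensators of unrestricted order, this makes AGAS coNP-hard to decide, even when the linearized control law is fixed. It also forces jointly affine LMI design conditions to be conservative or of superpolynomial size. Unless $\mathrm{P}=\mathrm{NP}$, the conservatism of tests like those in \cite{aslam} cannot be removed at polynomial cost.

Three questions remain open. The first is whether hardness persists for data of polynomial magnitude and precision. The second is whether it persists when the same scalar compensator acts on every axis. The third is whether AGAS of \eqref{eq:cl} is decidable at all.

\begin{thebibliography}{99}
\small

\bibitem{amt} A. A. Ahmadi, A. Majumdar, and R. Tedrake. Complexity of ten decision problems in continuous time dynamical systems. \emph{American Control Conference}, 2013. arXiv:1210.7420.

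\bibitem{ahmadiparrilo} A. A. Ahmadi and P. A. Parrilo. Stability of polynomial differential equations: complexity and converse Lyapunov questions. arXiv:1308.6833, 2013.

\bibitem{aslam} F. Aslam, H. Z. I. Khan, M. F. Haydar, S. Akhtar, and J. Riaz. Geometrization of higher-order linear control laws for attitude control on SO(3). arXiv:2507.00997, 2025.

\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{bhat} S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39, 2000.

\bibitem{bhattacharjee} S. S. Bhattacharjee. Dissipation bounds and hardness in globally asymptotically stable quadratic systems. arXiv:2610.29512, 2026.

\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. \emph{Automatica}, 35, 1999.

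\bibitem{bomze} I. M. Bomze. Evolution towards the maximum clique. \emph{Journal of Global Optimization}, 10, 1997.

\bibitem{codenotti} B. Codenotti, I. Gerace, and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. \emph{Linear Algebra and its Applications}, 285, 1998.

\bibitem{fawzi} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. \emph{Mathematical Programming}, 153, 2015. arXiv:1407.4095.

\bibitem{geyer} F. Geyer, F. Tuttas, W. Fichter, and T. Cunis. Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control. arXiv:2604.13727, 2026.

\bibitem{goodarzi} F. Goodarzi, D. Lee, and T. Lee. Geometric nonlinear PID control of a quadrotor UAV on SE(3). \emph{European Control Conference}, 2013.

\bibitem{goodman} L. E. Goodman and A. R. Robinson. Effect of finite rotations on gyroscopic sensing devices. \emph{Journal of Applied Mechanics}, 25, 1958.

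\bibitem{hofbauer} J. Hofbauer and K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{invernizzi} D. Invernizzi, M. Lovera, and L. Zaccarian. Global robust attitude tracking with torque disturbance rejection via dynamic hybrid feedback. \emph{Automatica}, 144, 2022.

\bibitem{korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{lrs} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{ACM Symposium on Theory of Computing}, 2015. arXiv:1411.6317.

\bibitem{leonov} G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova. \emph{Frequency-Domain Methods for Nonlinear Analysis}. World Scientific, 1996.

\bibitem{maithripala} D. H. S. Maithripala and J. M. Berg. An intrinsic PID controller for mechanical systems on Lie groups. \emph{Automatica}, 54, 2015.

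\bibitem{ms} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem{rantzer} A. Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems \& Control Letters}, 28, 1996.

\bibitem{schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{shevchenko} I. O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

\bibitem{shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{zlotnik} D. E. Zlotnik and J. R. Forbes. Higher-order nonlinear complementary filtering on Lie groups. \emph{IEEE Transactions on Automatic Control}, 64, 2019. arXiv:1804.02414.

\end{thebibliography}

\end{document}
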